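# The Computational Price of Horizontal and Vertical Federated Causal Structure Learning in Linear Non-Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated causal discovery seeks the causal structure of variables that no single client records together. For linear non-Gaussian acyclic models with skewed noise, it is known that the structure can be computed once every pair of variables meets in some client. We ask whether such a federation can always match centralized learning, provided that its data contain the answer. We prove that it cannot, unless NP = RP. There are models whose causal order is found in polynomial time from pooled records and is determined by polynomially many records of each pair. Yet no polynomial-time federated method can orient their edges. This holds when clients have independent records, even if they share raw data and each holds all but $d^{0.01}$ of the $d$ variables.

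We also determine the size of the gap. Consider well-conditioned models with sub-Gaussian noise and inverse-polynomial margins, in which non-Gaussianity appears at frequency at most $\omega$. Pooled records allow time polynomial in $d$ and $\omega$. Pairs allow time $d^{O(1)}e^{O(\omega^2)}$, with one round of communication. Under the randomized Exponential Time Hypothesis, the exponent $\omega^2$ is optimal for $\sqrt{\log d}\ll\omega\le\sqrt d$, even on models that polynomially many pairwise records determine.

## Introduction

Learning a causal graph usually starts from one table that contains every variable. In many applications the table is divided among institutions. A horizontal division separates individuals, and a vertical division separates variables. We study the hybrid case, in which clients record different variables on different individuals.

Work on non-identical variable sets has concentrated on identifiability and algorithms. Tillman, Danks, and Glymour (2008) combine local independence information by combinatorial search, and Suzuki et al. (2026) search over graphs for additive models. For the linear non-Gaussian acyclic model (LiNGAM) of Shimizu et al. (2006), Huang et al. (2020) and Schkoda et al. (2024) give conditions under which marginal distributions determine the structure. The closest work is that of Chen et al. (2025). They assume that each pair of variables occurs in some client, and recover a LiNGAM in one round from third-order cross-cumulants. Their method needs nonzero third cumulants, whereas centralized identifiability needs only non-Gaussianity.

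These results suggest that a federation can fail only because its marginals lose information. We exhibit a second obstruction. The marginals can retain the causal order in a form that is intractable to decode, while pooled records reveal it quickly.

This differs from the hardness of learning Bayesian networks (Chickering, Heckerman, and Meek 2004), which concerns centralized data. The nearest precedents are Bresler, Gamarnik, and Shah (2014) and Montanari (2015). They show that estimating undirected models from sufficient statistics can be intractable, by reduction from partition functions. Our models are linear, acyclic and easy to sample, and our learner sees raw records on almost all variables.

We borrow two ideas for the construction. The first is to hide non-Gaussianity at high frequencies, as in "Gaussian pancakes" (Diakonikolas, Kane, and Stewart 2017; Bruna et al. 2021). The second is to simulate local views without knowing a secret (Ishai, Sahai, and Wagner 2003; Broadbent and Grilo 2020).

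Our contributions concern the regular LiNGAMs of Definition 2:

1. We prove that federated edge orientation is intractable unless NP = RP, even when pairwise statistics of inverse-polynomial accuracy determine the order among all LiNGAMs (Theorem 4).
2. We give a one-round method that needs no skewness (Theorem 6). Under the randomized Exponential Time Hypothesis, its exponent is optimal up to a constant factor for $\sqrt{\log d}\ll\omega\le\sqrt d$.
3. We show that pooled records allow time polynomial in $d$ and $\omega$ on the whole class (Theorem 7). The difficulty is therefore caused by the division of the data.

All proofs are in the Appendix.

## Preliminary

### Linear Non-Gaussian Acyclic Model

We write a LiNGAM over $X=(x_1,\dots,x_d)$ as
$$X=AE.$$
The noises $e_k$ are independent, with mean zero and variance one. The matrix $A=(a_{ik})$ has positive diagonal and is lower triangular in some ordering of the variables. Any such ordering is a *causal order*. The edges are the nonzero entries of $B=I-\operatorname{diag}(A)A^{-1}$.

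Let $S$ be an initial segment of a causal order. For $i\notin S$, the residual of $x_i$ regressed on $S$ is $r_i=\sum_{k\notin S}a_{ik}e_k$. We call $i$ a *source after $S$* if all its parents lie in $S$. In that case $r_i=a_{ii}e_i$. Every other $i\notin S$ has an ancestor that is a source after $S$.

We repeatedly use the following fact about regression.

**(R)** For $k\in S$, the noise $e_k$ is the standardized residual of $x_k$ on its predecessors, and $a_{ik}=\operatorname{Cov}(x_i,e_k)$. Hence $a_{ik}$ and the coefficients expressing $e_k$ and $r_i$ in terms of $X$ are functions of $\Sigma=\operatorname{Cov}(X)$. These functions involve only arithmetic, inverses of principal submatrices, and square roots of residual variances. If the spectrum of $\Sigma$ lies between positive constants, a small entrywise error $\delta$ therefore changes them by at most $d^{O(1)}\delta$.

### Cumulants and Characteristic Functions

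The cross-cumulant matrix of Chen et al. (2025) is $M_{ij}=\mathbb E[x_ix_j^2]$. We write $\varphi_Z(t)=\mathbb E e^{\mathrm itZ}$ and $\varphi_k=\varphi_{e_k}$.

**Definition 1 (Tilted covariance).** Where $\varphi_Z(t)\ne0$, put
$$\operatorname{Cov}_{t,Z}(U,V)=\frac{\mathbb E[UVe^{\mathrm itZ}]}{\varphi_Z(t)}-\frac{\mathbb E[Ue^{\mathrm itZ}]\,\mathbb E[Ve^{\mathrm itZ}]}{\varphi_Z(t)^2}.$$

This quantity is familiar from independent component analysis (Yeredor 2000; Goyal, Vempala, and Xiao 2014). Put $v_k=-(\log\varphi_k)''$, so that $v_k(0)=1$. Independence gives
$$\operatorname{Cov}_{t,\,b\cdot E}(p\cdot E,\,q\cdot E)=\sum_kp_kq_k\,v_k(b_kt).\tag{1}$$

### Complexity Hypotheses

The randomized Exponential Time Hypothesis (rETH) states that, for some $c>0$, no randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$.

Call a CNF formula *sparse* if each clause has at most three literals, on distinct variables, and each variable occurs at most three times. We use the following standard facts about finding the solution of a sparse formula that has exactly one solution.

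- **(U1)** A randomized polynomial-time algorithm implies NP = RP (Valiant and Vazirani 1986).
- **(U2)** Under rETH, there is $c_*>0$ such that no randomized algorithm runs in time $O(2^{c_*N})$.

Fact (U2) combines the hardness of Unique 3-SAT (Calabro et al. 2008) with the sparsification lemma (Impagliazzo, Paturi, and Zane 2001). In both facts, occurrences are bounded by replacing each variable with copies joined in a cycle of implications. This preserves the number of solutions.

## Problem Definition and Assumption

Each client holds independent records of a subset of the variables. All records come from the same LiNGAM, and records at different clients are independent. For positive results we use the coverage condition of Chen et al. (2025).

**Assumption 1.** Every two variables are held together by some client.

For lower bounds we grant much more. A *learner of width $k$* is a randomized algorithm that may repeatedly choose any $k$ or fewer variables and receive a fresh record of them. This includes every protocol among clients that hold at most $k$ variables each, with time measured as total work.

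A learner *orients edges* in a class if, for every model in the class and every given pair of adjacent variables, it names the cause with probability at least $2/3$. Knowing a causal order suffices for this.

**Definition 2 (Regular models).** Let $d\ge2$ and $L,\omega\ge1$. The class $\mathcal L(d,L,\omega)$ consists of the LiNGAMs on $d$ variables such that:

- **(C1)** The singular values of $A$ lie in $[1/L,L]$.
- **(C2)** $\mathbb Ee^{se_k}\le e^{L^2s^2/2}$ for all $k$ and all real $s$.
- **(C3)** $|a_{ij}|\ge d^{-L}$ whenever $j$ is an ancestor of $i$.
- **(C4)** For each $k$, some $|t|\le\omega$ satisfies $|\varphi_k(t)-e^{-t^2/2}|\ge d^{-L}$.

We treat $L$ as a constant. The diagonal entries of $A$ are its eigenvalues, so they also lie in $[1/L,L]$.

To separate computation from information, we single out the models for which pairwise data are sufficient. Put
$$\Omega=2\pi\lfloor\omega/70\rfloor,\qquad \chi_{ij}=\varphi_{x_i+x_j}(\Omega)-\varphi_{x_i}(\Omega)\varphi_{x_j}(\Omega).$$

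**Definition 3 (Pair-determined models).** A model $P\in\mathcal L(d,L,\omega)$ belongs to $\mathcal L^*(d,L,\omega)$ if the following holds. Whenever a LiNGAM $P'$ has matrices $\Sigma,M,\chi$ within $d^{-L}$ of those of $P$, entry by entry, every causal order of $P'$ is a causal order of $P$. Here $P'$ may have any graph and any noises with finite third moments, including Gaussian ones.

Under Assumption 1, $d^{O(1)}$ records per client estimate all these entries within $d^{-L}/2$. A server with unlimited time can then choose any LiNGAM that fits the estimates to that accuracy and return its order. Thus $\mathcal L^*$ has polynomial sample complexity, with one round and $O(d^2)$ transmitted numbers.

## Hardness of Horizontal and Vertical Federated Causal Order Identification

### Hiding a Causal Order with Common Ancestors

We begin with two variables. Put
$$J_0=\begin{pmatrix}1&0\\3/5&4/5\end{pmatrix},\qquad J_1=\begin{pmatrix}3/5&4/5\\1&0\end{pmatrix}.$$
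For a pair $f$ of independent noises, $J_0f$ and $J_1f$ have opposite causal directions. Since $J_0J_0^\top=J_1J_1^\top$, standard Gaussian noise cannot distinguish them.

For a finite set $\mathcal N$ of frequencies, let $\operatorname{Rip}(\mathcal N)$ be the law with density proportional to
$$e^{-x^2/2}\prod_{\nu\in\mathcal N}(1+\cos\nu x).$$
With such noises, the direction is visible in the high-frequency ripples. Now give the two variables common ancestors that have a Gaussian component. Pooled records allow these ancestors to be subtracted. A client that misses enough of them sees the ripples smoothed away. Each such pair can therefore store one hidden bit.

### Constraining the Causal Order with Common Descendants

We next add descendants that force the hidden bits to satisfy a formula. Let $\Psi$ be a sparse formula on $N$ variables, and let $w\in\{0,1\}^N$. The model $P_w$ has three groups of variables:

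- *switches* $u$, two for each Boolean variable;
- *probes* $y$, two for each clause $c$, written $y_c,y_c'$;
- *masks* $m$, which make up the rest of the $d$ variables.

There are at most $8N$ switches and probes. With $\theta=d^{-5}$, the equations are
$$m=g+b,\qquad u=Hm+J_wf,\qquad y=D(u-Hm)+\theta Fu+h+b'.\tag{2}$$
All coordinates of $g,b,f,h,b'$ are independent.

**Noises.** The coordinates of $g$ are standard Gaussian. Those of $b$ and $b'$ are centered Bernoulli$(1/4)$. Those of $h$ have law $\operatorname{Rip}(\{\Omega\})$. For Boolean variable $i$,
$$f_{i1}\sim\operatorname{Rip}(\{10\cdot20^r\Omega\}_{r=0,1,2}),\qquad f_{i2}\sim\operatorname{Rip}(\{5\cdot20^r\Omega\}_{r=0,1,2}).$$

**Coefficients.** The matrix $J_w$ is block diagonal with blocks $J_{w_i}$. Number the occurrences of each Boolean variable by distinct $r\in\{0,1,2\}$. Suppose occurrence $r$ of variable $i$ lies in clause $c$, and its literal is false when $w_i=\sigma$. Then the $2\times2$ block $(c,i)$ of $D$ is
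$$20^r\operatorname{diag}(10,5)\,J_\sigma^{-1},$$
and the same block of $F$ consists of ones. All other blocks of $D$ and $F$ vanish. Neither matrix depends on $w$.

Multiplication shows that block $(c,i)$ of $DJ_w$ is
$$20^r\begin{pmatrix}10&0\\0&5\end{pmatrix}\ \text{ for a false literal},\qquad 20^r\begin{pmatrix}6&8\\4&-3\end{pmatrix}\ \text{ for a true literal}.\tag{3}$$
Apart from the small term in $\theta$, the two probes of a violated clause are therefore independent. Dependence between them certifies that some literal is true. Both matrices in (3) have column sums $20^r(10,5)$, and this will conceal which literal it is. The term in $\theta$ serves only to ensure (C3).

**Mask matrix.** We call $H$ *$\lambda$-admissible for width $k$*, where $0<\lambda\le1$, if:

- **(H1)** Its operator norm is bounded by a constant.
- **(H2)** For any set of at most $k$ variables, the columns $H_T$ of the masks outside that set satisfy $\|H_T^\top x\|\ge\lambda\|x\|$ for all $x$.
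- **(H3)** For every $w$, if a mask is an ancestor of a switch or a probe, the corresponding entry of $H$ or $FH$ has modulus at least $d^{-4}$.

In the next three lemmas $H$ is admissible, $\omega\le d^4$, $\omega/\sqrt{\log d}\to\infty$, and $d$ is large. The constant $L$ depends only on the constant in (H1).

**Lemma 1.** For a constant $L$, every $P_w$ belongs to $\mathcal L(d,L,\omega)$. The two switches of variable $i$ are adjacent, and the direction of their edge determines $w_i$.

**Lemma 2.** There is a law $P^\circ$ on all $d$ variables, which can be sampled in polynomial time from $\Psi,H,\Omega$ alone, with the following property. If $w$ satisfies $\Psi$, the marginals of $P_w$ and $P^\circ$ on any $k$ or fewer variables are within total variation distance
$$2^{12N+1}\exp(-c_0\lambda^2\Omega^2),$$
where $c_0>0$ is an absolute constant.

**Lemma 3.** If $w$ is the only solution of $\Psi$, then $P_w\in\mathcal L^*(d,L,\omega)$ for a constant $L$.

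Lemma 3 says that the clients' data determine the solution. Lemma 2 says that the same data can be manufactured without knowing it. An efficient learner would therefore solve the formula.

To state the result, call an integer function $\omega(d)$ a *scale* if it is nondecreasing, is computable in time polynomial in $d$, and satisfies
$$\omega(d+1)\le2\omega(d),\qquad\omega(d)\le\sqrt d,\qquad\omega(d)/\sqrt{\log d}\to\infty.$$

**Theorem 4.**

1. Assume NP $\ne$ RP. There is a constant $L$ such that, for every $\alpha\in(0,1)$, no polynomial-time learner of width $d-d^\alpha$ orients edges in $\mathcal L^*(d,L,d^4)$.
2. Assume rETH. For each $\varepsilon\in(0,1)$ there are $L,c>0$ such that, for every scale $\omega$, no learner of width $(1-\varepsilon)d$ orients edges in $\mathcal L^*(d,L,\omega(d))$ in time $O(e^{c\omega(d)^2})$.
3. Assume rETH. For each fixed width $k$, the conclusion of part 2 holds even on graphs of degree at most $L$, with $L$ and $c$ depending on $k$.

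## FedTilt Method

We now give a method that matches part 2 of Theorem 4. It finds a source and removes its influence, as in Shimizu et al. (2011) and Chen et al. (2025). Its statistic is a frequency-domain analogue of the one in Wang and Drton (2020).

### Step 1: Tilted Moment Estimation

For each ordered pair $(i,j)$, a client holding both variables sends estimates of
$$\mathbb E[x_i^px_j^qe^{\mathrm itx_j}],\qquad p+q\le2,$$
on a grid in $|t|\le2L^3\omega$. The values at $t=0$ give $\Sigma$. No further communication takes place.

### Step 2: Source Variable Recovery

Let $S$ be the segment found so far. For distinct $i,j\notin S$ and $l\in\{i,j\}$, define
$$\Gamma_{il}(t)=\operatorname{Cov}_{t,r_j}(r_i,r_l),\qquad \tau_{ij}(t)=\Gamma_{ij}(t)\Gamma_{ii}(0)-\Gamma_{ii}(t)\Gamma_{ij}(0).$$
The residuals need not be available at any client. The next lemma computes $\tau_{ij}$ without them. Put
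$$\Phi_j(t)=\varphi_{x_j}(t)\prod_{k\in S}\varphi_{x_k}(a_{jk}t/a_{kk}).$$

**Lemma 5.** If $i$ is a source after $S$, then $\tau_{ij}=0$ wherever it is defined. If $j$ is a source after $S$, then
$$\tau_{ij}(t)=a_{ij}a_{jj}\,\rho^2\,\bigl(v_j(a_{jj}t)-1\bigr),\qquad \rho^2=\sum_{k\notin S\cup\{j\}}a_{ik}^2.\tag{4}$$
In all cases, where $\Phi_j(t)\ne0$,
$$\Gamma_{il}(t)=\operatorname{Cov}_{t,x_j}(x_i,x_l)-\sum_{k\in S}\frac{a_{ik}a_{lk}}{a_{kk}}\operatorname{Cov}_{a_{jk}t/a_{kk},\,x_k}(e_k,x_k).\tag{5}$$

By (R), $e_k$ is a known linear combination of observed variables. Tilted covariance is bilinear, so (5) uses only the pairwise messages of Step 1.

### Step 3: Federated Causal Structure Learning

Let $\Lambda=\omega^2+\log d$. We use the threshold $\zeta=e^{-C_1\Lambda}$ and grid spacing $e^{-C_2\Lambda}$, where $C_1\ll C_2$ depend only on $L$.

**Algorithm 1: FedTilt**

1. Collect the messages of Step 1, and let $S$ be empty.
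2. Accept $i\notin S$ if $|\hat\tau_{ij}(t)|\le\zeta/2$ for every other $j\notin S$ and every grid point $|t|\le L\omega$ with $|\hat\Phi_j(t)|\ge\zeta/2$.
3. Append an accepted variable to $S$. Return to line 2 until $S$ contains all variables.
4. Output $S$, and estimate $B$ by regression in this order.

**Theorem 6.** Under Assumption 1, FedTilt returns a causal order of any model in $\mathcal L(d,L,\omega)$ with probability at least $0.9$. Its sample size, communication and running time are at most $d^Ce^{C\omega^2}$, where $C$ depends only on $L$.

## Privacy and Cost Analysis

### Privacy

FedTilt transmits averages, and we claim no formal privacy guarantee for it. Theorem 4 imposes no privacy constraint at all, so weakening privacy cannot remove the obstruction. The theorem does not apply when clients hold the same individuals and can link their records, because they can then pool them.

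### Computational Cost

**Theorem 7.** From records of all $d$ variables, a causal order of any model in $\mathcal L(d,L,\omega)$ can be found with probability at least $0.9$ in time $(d\omega)^C$, where $C$ depends only on $L$.

The results compare as follows on $\mathcal L^*(d,L,\omega)$.

| Available data | Resource | Bound |
|---|---|---|
| Pooled records | time | $(d\omega)^{O(1)}$ |
| All pairs | records, given unlimited time | $d^{O(1)}$ |
| All pairs | time | $d^{O(1)}e^{O(\omega^2)}$ |
| All sets of $(1-\varepsilon)d$ variables | time | not $O(e^{c\omega^2})$, under rETH, for large $L$ and every scale |

Federated learning thus takes polynomial time when $\omega=O(\sqrt{\log d})$. Under rETH and for large $L$, it takes superpolynomial time at every larger scale.

## Conclusion

Unless NP = RP, dividing variables among clients can make linear non-Gaussian causal discovery intractable while leaving it statistically easy. Under rETH, the worst-case price for regular models is $e^{\Theta(\omega^2)}$ when $\sqrt{\log d}\ll\omega\le\sqrt d$. One round among clients holding pairs attains this bound. Interaction among clients holding 99% of the variables can improve only the constant in the exponent. Our lower bounds are worst-case statements, and whether a similar gap occurs for random coefficients remains open.

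## Appendix

### A. Proof of Lemma 1

For each ripple law in (2), expand the product of cosine factors as $\sum_\nu c_\nu e^{\mathrm i\nu x}$. The frequencies $\nu$ are the signed sums of subsets of $\mathcal N$. They are distinct multiples of $\Omega$, and a sum of $q$ terms has coefficient $c_\nu=2^{-q}$. The characteristic function is
$$\frac{\sum_\nu c_\nu e^{-(t-\nu)^2/2}}{\sum_\nu c_\nu e^{-\nu^2/2}}.\tag{6}$$
Each ripple law is symmetric, has variance $1+O(e^{-\Omega^2/4})$, and has density at most eight times the standard Gaussian density. Since $b$ and $b'$ are bounded, (C2) follows.

The map from $(g+b,\ f,\ h+b')$ to $(m,u,y)$ is
$$\begin{pmatrix}I&0&0\\H&J_w&0\\\theta FH&(D+\theta F)J_w&I\end{pmatrix}.\tag{7}$$
It is triangular once the two switches in each pair are listed according to $w_i$. The edge between them has coefficient $3/5$.

The matrices $D$ and $F$ have bounded entries and boundedly many nonzero entries in each row and column. Thus (7) and its inverse have bounded norms. Standardizing the noises rescales the columns by factors bounded above and below. This proves (C1).

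For (C3), the effects of masks are covered by (H3). A switch is an ancestor of a probe only if its Boolean variable occurs in that clause. The corresponding entry of $(D+\theta F)J_w$ is an integer plus $8\theta/5$ or $4\theta/5$. Hence all ancestral effects exceed $d^{-10}$ in modulus.

For (C4), the noises of masks and probes have third cumulant $3/32$ before standardization, and bounded fourth moments. Taylor expansion gives a constant deviation from $e^{-t^2/2}$ at a small constant $t$. By (6), the characteristic functions of $f_{i1}$ and $f_{i2}$ equal $1/2+o(1)$ at $10\Omega$ and $5\Omega$, respectively. After standardization these frequencies are below $11\Omega\le\omega$. ∎

### B. Proof of Lemma 2

**Reduction to a Gaussian computation.** By (7), the Bernoulli terms add an independent vector whose law does not depend on $w$. We omit them and add them back at the end.

Fix a set of at most $k$ variables. Let $K$ be the masks in the set and $T$ the other masks. Put $z=J_wf$. The chosen variables are a function, not depending on $w$, of
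$$Y=(g_K,\ Hg+z,\ Dz+h).$$

Let $\mathbb G$ be the law under which $(g,f,h)$ is standard Gaussian. Up to normalization, the true density of $(g,f,h)$ relative to $\mathbb G$ is
$$\sum_{\nu=(\nu_f,\nu_h)}c_\nu\,e^{\mathrm i(\nu_f\cdot f+\nu_h\cdot h)},\qquad c_\nu\ge0,\qquad\sum_\nu c_\nu\le8^{2N}2^{6N}=2^{12N}.\tag{8}$$
Call a term *visible* if $\nu_f=(DJ_w)^\top\nu_h$.

**The other terms are small.** Let $\Delta$ be the distance from $(0,\nu_f,\nu_h)$ to the row space of the map $(g,f,h)\mapsto Y$. Gaussian conditioning gives
$$\bigl|\mathbb E_{\mathbb G}[e^{\mathrm i(\nu_f\cdot f+\nu_h\cdot h)}\mid Y]\bigr|=e^{-\Delta^2/2}.$$
The nearest point of the row space has the form
$$\bigl(t_1+H^\top t_2,\ \ J_w^\top(t_2+D^\top t_3),\ \ t_3\bigr),$$
with $t_1$ supported on $K$. Its coordinates in $T$ show that $\|H_T^\top t_2\|\le\Delta$, so $\|t_2\|\le\Delta/\lambda$ by (H2). Also $\|t_3-\nu_h\|\le\Delta$. Therefore
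$$\|\nu_f-(DJ_w)^\top\nu_h\|\le\Delta\bigl(1+\|J_w\|/\lambda+\|DJ_w\|\bigr).$$
By (3), the vector on the left has coordinates in $\Omega\mathbb Z$. For a term that is not visible, its norm is at least $\Omega$. Hence $\Delta^2/2\ge c_0\lambda^2\Omega^2$ for an absolute constant $c_0\le1/2$. Deleting all these terms changes the unnormalized density of $Y$ by at most $2^{12N}e^{-c_0\lambda^2\Omega^2}$ in $L^1$.

**The visible terms do not depend on $w$.** Write the coordinates of $\nu_h$ at clause $c$ as $\Omega(\alpha_c,\alpha_c')$, with $\alpha_c,\alpha_c'\in\{0,\pm1\}$. At the coordinate $f_{i2}$, visibility requires
$$\sum_{r=0}^220^r(\delta_r-5\sigma_r)=0\qquad\text{for some }\sigma_r\in\{0,\pm1\}.$$
By (3), $\delta_r=5\alpha_c'$ if occurrence $r$ is a false literal of clause $c$, and $\delta_r=8\alpha_c-3\alpha'_c$ if it is a true literal. If there is no occurrence $r$, then $\delta_r=0$.

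Since $|\delta_r-5\sigma_r|\le16$, successive reduction modulo 20 gives $\delta_r=5\sigma_r$ for each $r$. For a true literal, reduction modulo 5 then gives $\alpha_c=\alpha_c'$. Every clause has a true literal, so $\alpha_c=\alpha'_c$ for all $c$.

Conversely, suppose $\alpha_c=\alpha_c'$ for all $c$. By the column sums in (3), each occurrence contributes $20^r\Omega\alpha_c(10,5)$ to $(DJ_w)^\top\nu_h$, whether its literal is true or false. The resulting frequency occurs in (8). Its coefficient is the product of $2^{-2-2|c|}$ over the clauses with $\alpha_c\ne0$, where $|c|$ is the number of literals. The visible terms therefore sum to
$$V(z,h)=\prod_c\Bigl(1+2^{-1-2|c|}\cos\bigl(\Omega\,s_c(z,h)\bigr)\Bigr),$$
where $s_c$ is the sum of the two coordinates of $Dz+h$ at clause $c$. Neither $V$ nor the law of $(g,z,h)$ under $\mathbb G$ depends on $w$.

**Sampling.** Draw $g$, $z$ and all $h_c'$ from their law under $\mathbb G$. For each clause, draw $h_c$ by rejection sampling from the Gaussian density multiplied by the corresponding factor of $V$. Each normalizing constant is within $e^{-\Omega^2/2}$ of one. The resulting law is therefore within $2^{3N}e^{-\Omega^2/2}$ of $V\,d\mathbb G$ in $L^1$. Draw $b,b'$ and apply (2) with $z$ in place of $J_wf$. This defines $P^\circ$.

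The two $L^1$ errors total at most $\eta=2^{12N+1}e^{-c_0\lambda^2\Omega^2}$. Normalizing the true density adds at most another $\eta$. Total variation is half the $L^1$ distance, so it is at most $\eta$. ∎

### C. Proof of Lemma 3

Let $P'$ match $\Sigma,M,\chi$ of $P_w$ within $\delta=d^{-L}$, where $L$ is a sufficiently large constant. The implicit constants below do not depend on this choice. Let $\pi$ be a causal order of $P'$. Define $w'$ so that each switch edge of $P_{w'}$ points forward in $\pi$.

The models $P_w$ and $P_{w'}$ have the same $M$, because $f$ is symmetric and the other columns of (7) agree. Their covariances differ by $O(e^{-\Omega^2/4})$, which is smaller than any power of $1/d$. So $P'$ matches $\Sigma$ and $M$ of $P_{w'}$ within $2\delta$.

**The order $\pi$ is a causal order of $P_{w'}$.** Suppose an initial segment $S$ of $\pi$ begins a causal order of $P_{w'}$, and let $i$ come next. In either model, the third cumulant of $e_k$, for $k\in S$, is
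$$\kappa_k=\mathbb E[e_kx_k^2]/a_{kk}^2.$$
For $p,q\notin S$, we have
$$K_{pq}:=\mathbb E[r_pr_q^2]=M_{pq}-\sum_{k\in S}\kappa_ka_{pk}a_{qk}^2.$$
For $j\notin S\cup\{i\}$, put
$$\beta=\frac{\operatorname{Cov}(r_i,r_j)}{\operatorname{Var}(r_i)},\qquad s_1=K_{ji}-\beta K_{ii},\qquad s_2=K_{ij}-\beta K_{ji}.$$
By (R), these are the same functions of $(\Sigma,M)$ in both models, and their values differ by at most $d^{O(1)}\delta$.

In $P'$, the variable $i$ is a source after $S$. There $\beta=a_{ji}/a_{ii}$ and
$$(K_{ii},K_{ji},K_{ij})=\kappa_i\,(a_{ii}^3,\ a_{ii}^2a_{ji},\ a_{ii}a_{ji}^2),$$
so $s_1=s_2=0$.

Suppose $i$ is not a source after $S$ in $P_{w'}$. We evaluate the statistics in that model, in two cases.

- *Some mask $j\notin S$ is an ancestor of $i$.* Then $r_j=a_{jj}e_j$. With $\rho$ as in (4),
$$s_2=\kappa_ja_{ij}a_{jj}^2\,\frac{\rho^2}{a_{ij}^2+\rho^2}.$$
- *All mask ancestors of $i$ lie in $S$.* By the definition of $w'$, the variable $i$ must be a probe. Choose an ancestor $j$ that is a source after $S$. This is a switch. Switch noises are symmetric, so $K_{ji}=0$ and $K_{ii}=\kappa_ia_{ii}^3$. Hence
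$$s_1=-\kappa_ia_{ii}^3\,\frac{a_{ij}a_{jj}}{a_{ij}^2+\rho^2}.$$

Masks and probes have third cumulants bounded away from zero, $\rho\ge a_{ii}$, and $|a_{ij}|\ge d^{-10}$. In either case one statistic has modulus at least a constant times $d^{-10}$. This is a contradiction for large $L$. The claim follows by induction on $S$.

**The assignment $w'$ satisfies $\Psi$.** Apply (R) to the whole of $\pi$. The mixing matrices of $P'$ and $P_{w'}$ differ by at most $d^{O(1)}\delta$ in norm.

Suppose $w'$ violates clause $c$. By (3) and (7), the rows of the mixing matrix of $P'$ for $y_c$ and $y'_c$ are within $O(\theta)+d^{O(1)}\delta$ of two vectors with disjoint supports. So $y_c$ and $y_c'$ are that close in $L^2$ to independent variables. Under $P'$ we obtain
$$|\chi_{y_cy_c'}|\le\Omega\bigl(O(\theta)+d^{O(1)}\delta\bigr)=o(1).$$

We now compute the same entry under $P_w$. Dropping $\theta Fu$ changes it by $o(1)$. The sum $y_c+y_c'$ then consists of two probe noises and the terms $20^r(10f_{i1}+5f_{i2})$ for the literals of $c$. At frequency $\Omega$, each of its at most eight ripple variables contributes a factor $1/2+o(1)$, by (6). The Bernoulli factors have modulus one, since $\Omega\in2\pi\mathbb Z$. Thus
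$$|\varphi_{y_c+y_c'}(\Omega)|\ge2^{-8}-o(1).$$

On the other hand, $c$ has a true literal under $w$. So $\varphi_{y_c}(\Omega)$ contains a factor $\varphi_{f_{i2}}(8\cdot20^r\Omega)$. By the base-20 argument of Appendix B, $8\cdot20^r\Omega$ is not a frequency of $f_{i2}$. By (6), this factor is $o(1)$.

Hence $|\chi_{y_cy_c'}|\ge2^{-8}-o(1)$ under $P_w$, a contradiction. So $w'$ satisfies $\Psi$. Uniqueness gives $w'=w$, and $\pi$ is a causal order of $P_w$. ∎

### D. Proof of Theorem 4

**Mask matrices for large clients.** Suppose each client omits at least $s\ge64N$ variables. It then omits at least $s/2$ masks. Let $H$ have independent Gaussian entries of mean zero and variance $1/d$, and put $\ell=(s/(100d))^3$. With probability $1-o(1)$, we have $\|H\|\le3$.

Fix a unit vector $x$. If $\|H_T^\top x\|\le4\ell$ for some $|T|\ge s/2$, then at least $q=\lceil s/4\rceil$ coordinates of $H^\top x$ have modulus at most $8\ell/\sqrt s$. These coordinates are independent Gaussians of variance $1/d$. The probability is therefore at most
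$$\binom dq\bigl(8\ell\sqrt{d/s}\bigr)^q\le\bigl(32e\,\ell\,(d/s)^{3/2}\bigr)^q\le\ell^{s/8}.$$
The unit sphere has an $\ell$-net with at most $(3/\ell)^{2N}\le\ell^{-s/16}$ points. With probability $1-o(1)$, no point of the net has the above property. Then $\|H_T^\top x\|\ge4\ell-3\ell=\ell$ for all unit $x$ and all such $T$.

The matrices $H$ and $FH$ have at most $d^2$ entries in total, each Gaussian with variance at least $1/d$. With probability at least $1-d^{-1/2}$, all have modulus at least $d^{-3}$. After rounding to multiples of $d^{-10}$, the matrix $H$ is therefore $(\ell/2)$-admissible with probability $1-o(1)$.

**Mask matrices for fixed width $k$.** Give each Boolean variable its own $k+2$ masks, with the block
$$\begin{pmatrix}1&1&\cdots&1\\1&2&\cdots&k+2\end{pmatrix},$$
and leave the remaining masks isolated. A client omits at least two columns of every block, and any two columns are linearly independent. So (H2) holds with $\lambda$ depending only on $k$. Condition (H1) is clear, and positivity of the entries gives (H3). All degrees are bounded in terms of $k$.

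**The reduction.** Let $\Psi$ be sparse with a unique solution $w$. Choose $d$ as specified below and construct $H$. If $H$ is admissible, then $P_w\in\mathcal L^*$ by Lemma 3.

Run the learner $O(\log N)$ times on each pair of switches, stopping each run at its time bound, and take majority votes. Answer every request with the chosen coordinates of a fresh draw from $P^\circ$. Real numbers are generated to the precision that the learner reads, with polynomial overhead and negligible error.

With records from $P_w$, this procedure would return $w$ with probability at least $0.9$, by Lemma 1. Couple the true and simulated records one request at a time. The success probability falls by at most the number of requests times the bound of Lemma 2.

*Part 1.* Take $d=\lceil(64N)^{1/\alpha}\rceil$, $s=\lceil d^\alpha\rceil$ and $\omega=d^4$. Then $\lambda\Omega$ is at least a constant times $d$, and $N\le d$. The bound of Lemma 2 is at most $e^{-d}$ for large $d$. A polynomial-time learner would thus find $w$ in randomized polynomial time. By (U1), NP = RP.

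*Parts 2 and 3.* Take $s=\lceil\varepsilon d\rceil$ in part 2, and the block matrix in part 3. In both cases $\lambda$ is bounded below by a constant. Let $C$ be a large constant, depending on $\varepsilon$ or $k$. Let $d$ be the least integer with $\omega(d)^2\ge CN$. The properties of a scale give, for large $N$,
$$\omega(d)^2\le4CN,\qquad d\ge CN,\qquad d=e^{o(N)}.$$
For large $C$, there are enough masks for the construction, and the bound of Lemma 2 is at most $e^{-N}$.

A learner with time $O(e^{c\omega^2})$ yields a procedure whose time and number of requests are $e^{O(cCN)+o(N)}$. For small $c$, the coupling error tends to zero and the time is $O(2^{c_*N})$. This contradicts (U2). ∎

### E. Proof of Lemma 5

Equation (1) gives
$$\Gamma_{il}(t)=\sum_{k\notin S}a_{ik}a_{lk}v_k(a_{jk}t).$$
If $i$ is a source after $S$, only $k=i$ contributes. Then $\Gamma_{il}(t)=\Gamma_{il}(0)v_i(a_{ji}t)$ for both values of $l$, so $\tau_{ij}=0$.

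If $j$ is a source after $S$, then
$$\Gamma_{ij}(t)=a_{ij}a_{jj}v_j(a_{jj}t),\qquad\Gamma_{ii}(t)=a_{ij}^2v_j(a_{jj}t)+\rho^2.$$
Substitution gives (4).

Finally, (1) gives $\operatorname{Cov}_{s,x_k}(e_k,x_k)=a_{kk}v_k(a_{kk}s)$. Take $s=a_{jk}t/a_{kk}$, and subtract the terms with $k\in S$ from the expansion of $\operatorname{Cov}_{t,x_j}(x_i,x_l)$. This gives (5). ∎

### F. Proof of Theorem 6

Write $\gamma=d^{-L}$ and
$$W_j=\varphi_j^2\,(v_j-1)=(\varphi_j')^2-\varphi_j\varphi_j''-\varphi_j^2.$$

**Lemma 8.** Suppose $T\ge1$, $|W_j|\le\eta$ on $[-T,T]$, and $8\eta T^2e^{T^2}\le1$. Then, for $|t|\le T$,
$$|\varphi_j(t)-e^{-t^2/2}|\le4\eta e^{T^2},\qquad|\varphi_j(t)|\le e^{-t^2/4}.$$

*Proof.* Put $\psi(t)=\varphi_j(t)e^{t^2/2}$. Both $\log\psi$ and its derivative vanish at zero, and $(\log\psi)''=-W_je^{t^2}/\psi^2$. On any subinterval of $[-T,T]$ around zero where $|\psi|\ge1/2$, integrating twice gives
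$$|\log\psi(t)|\le2\eta e^{T^2}t^2\le\min(1/4,\ t^2/4).$$
Since $e^{-1/4}>1/2$, continuity extends this bound to all of $[-T,T]$. Both conclusions follow, using $|\psi-1|\le2|\log\psi|$ and $t^2e^{-t^2/2}\le1$. ∎

We also use the minimum modulus theorem (Levin 1964, Chapter I, Theorem 11) in the following form. Let $G$ be entire with $G(0)=1$. Outside discs whose radii sum to at most $R/10$, every $|z|\le R$ satisfies
$$\log|G(z)|\ge-C_0\log\max_{|z'|=2eR}|G(z')|,$$
where $C_0$ is an absolute constant.

**A non-source is detected.** Suppose $i$ is not a source after $S$, and let $j$ be an ancestor that is. By (C4) and Lemma 8 with $T=\omega$, some $|t_0|\le L\omega$ satisfies
$$|W_j(a_{jj}t_0)|\ge\gamma e^{-\omega^2}/(8\omega^2)=e^{-O(\Lambda)}.$$
By (C1), (C2) and Cauchy's estimates, $W_j$ and $\Phi_j$ are entire and bounded by $e^{O(1+|z|^2)}$. For $\Phi_j$, this uses $\sum_k(a_{jk}/a_{kk})^2\le L^4$.

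Apply the minimum modulus theorem with $R=2L\omega$ to $\Phi_j(z)$ and to $W_j(a_{jj}(t_0+z))/W_j(a_{jj}t_0)$. Each application excludes at most one fifth of $[-L\omega,L\omega]$. At some point $t$ of this interval, both $|\Phi_j(t)|$ and $|W_j(a_{jj}t)|$ are therefore at least $e^{-O(\Lambda)}$.

By (4) and $|\varphi_j|\le1$,
$$|\tau_{ij}(t)|\ge\gamma L^{-3}|W_j(a_{jj}t)|.$$
For large $C_1$, we conclude that $|\Phi_j(t)|\ge\zeta$ and $|\tau_{ij}(t)|\ge\zeta$.

**Estimation.** The transmitted expectations are bounded and Lipschitz in $t$, with constants depending on $L$. The server evaluates them at the nearest grid point. Where $|\Phi_j(t)|\ge\zeta/4$, each characteristic function in a denominator of (5) has modulus at least $\zeta/4$, because no factor of $\Phi_j$ exceeds one in modulus.

By (R), a small error $\delta$ in the messages and the frequencies therefore changes $\Phi_j$, and changes $\tau_{ij}$ at such points, by at most $(d\omega/\zeta)^{O(1)}\delta$. For $\delta=e^{-C_2\Lambda}$ with $C_2$ large, this is below $\zeta/4$.

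Chebyshev's inequality and a union bound show that $e^{O(\Lambda)}$ records give this accuracy for all messages with probability at least $0.9$. On that event, line 2 accepts exactly the sources after $S$ at every stage. The grid size and the total work are also $e^{O(\Lambda)}$. ∎

### G. Proof of Theorem 7

With pooled records, the residuals can be formed record by record. Put $\beta=\operatorname{Cov}(r_i,r_j)/\operatorname{Var}(r_i)$ and $\gamma=d^{-L}$. Define $T>2$ by $e^{-T^2/16}=\gamma/2$. For $|t|\le L\max(\omega,T)$, consider
$$\varphi_{r_j}(t)^2\,\tau_{ij}(t)\qquad\text{and}\qquad\varphi_{r_j}(t)-\varphi_{\beta r_i}(t)\,\varphi_{r_j-\beta r_i}(t).\tag{9}$$
The factor $\varphi_{r_j}^2$ clears the denominators in $\tau_{ij}$, so both quantities are polynomials in expectations.

If $i$ is a source after $S$, both vanish. The first does so by Lemma 5 and continuity. The second does so because $r_j-\beta r_i$ is independent of $r_i$.

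Suppose $i$ is not a source after $S$, and let $j$ be an ancestor that is. We show that one of the quantities in (9) exceeds $d^{-C}$ in modulus somewhere, for a large constant $C$.

Assume otherwise, and put $\eta=L^3d^{-C}/\gamma$. By (4), $|W_j(s)|\le\eta$ for $|s|\le\max(\omega,T)$. Since $e^{T^2}=(2/\gamma)^{16}$, Lemma 8 applies for large $C$ and gives
$$|\varphi_j(s)-e^{-s^2/2}|<\gamma,\qquad|\varphi_j(s)|\le e^{-s^2/4}\qquad(|s|\le T).$$
The frequency in (C4) can be taken positive by conjugation, and it must now lie in $(T,\omega]$. There $|\varphi_j|>\gamma/2$. Let $s_*$ be the first point beyond $T$ with $|\varphi_j(s_*)|=\gamma/2$. Then $s_*\le\omega$, and $|\varphi_j|\le\gamma/2$ on $[T/2,s_*]$.

Put $p=a_{ij}^2/(a_{ij}^2+\rho^2)$ and $\mu=\min(p,1-p)$, so that $\mu\ge\gamma^2/L^4$. The noise $e_j$ enters $\beta r_i$ with coefficient $pa_{jj}$, and enters $r_j-\beta r_i$ with coefficient $(1-p)a_{jj}$. The second quantity in (9), at $t=s_*/a_{jj}$, therefore gives
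$$\gamma/2\le|\varphi_j((1-\mu)s_*)|\,|\varphi_j(\mu s_*)|+d^{-C}.$$
The first factor is at most $\gamma/2$. The second is at most $e^{-\mu^2}$ if $\mu s_*\le T$, and at most $1/2$ otherwise. In either case it is at most $1-\mu^2/2$. Hence $d^{-C}\ge\gamma\mu^2/4$, which is false for large $C$.

Sources are thus separated from the other variables by a gap of $d^{-C}$. The quantities in (9) are Lipschitz in $t$ and in the regression coefficients, with constants $(d\omega)^{O(1)}$. At each stage, estimate the coefficients from one fresh batch of records, and estimate (9) on a grid from another. By (R) and Chebyshev's inequality, batches and grids of size $(d\omega)^{O(1)}$ resolve the gap at all $d$ stages with probability at least $0.9$. Appending a source at each stage produces a causal order. ∎
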